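\documentclass{article}
\usepackage[top=1in,bottom=1.1in,left=1in,right=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{``Lion-Man'' and Super Weak Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study what the discrete Lion-Man game detects in a convex domain that is not locally compact. Our main result states that a bounded, closed and convex subset of a Banach space is super weakly compact if and only if, for some equivalent norm, the gaps between the players are summable in every play, and if and only if, for some equivalent norm, the lion wins despite summable errors. We also show that in each bounded domain with convex metric the worst-case gap after $n$ steps either decays at least geometrically or is comparable to $n^{-1/p}$ for an integer $p$. This integer is determined by the almost straight paths in the domain, and its values on the unit ball characterize superreflexivity.
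\end{abstract}

{\small {\sl Keywords}: Lion and man game, super weak compactness, superreflexivity, rate of convergence, fixed point property.}

\section{Introduction}
In Rado's lion and man problem, two players with the same top speed move in a bounded arena. The simplest tactic for the lion is to head straight for the man, and its outcome reflects the geometry of the arena. Alexander, Bishop and Ghrist \cite{ABG} studied this tactic in discrete time and related the escape of the man to the existence of long local geodesics.

The game is played in a convex set $A$ with a step $D>0$. From the positions $L_n$ and $M_n$, the lion advances a distance $\min\{D,d(L_n,M_n)\}$ along the segment towards $M_n$, and the man moves to any point of $A$ at distance at most $D$ from $M_n$. The lion wins if the \emph{gaps} $t_n=d(L_{n+1},M_n)$ tend to $0$. L\'opez-Acedo, Nicolae and Pi\k{a}tek \cite{LNP} proved that, for closed and strongly convex subsets of a complete, locally compact, uniquely geodesic space, the success of the lion is equivalent both to compactness and to the fixed point property for continuous mappings (see also \cite{Yuf}, and \cite{LNP2} for unbounded domains). Kohlenbach, L\'opez-Acedo and Nicolae \cite{KLN} later showed that the lion wins in bounded domains with a uniform betweenness property, such as uniformly convex ones, and gave an upper bound for the time he needs.

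Which compactness property does the game detect in infinite dimensions? The outcome alone cannot distinguish between bounded convex subsets of a normed space. Indeed, the lion performs an averaged iteration, and an argument of Ishikawa \cite{Ish} and Goebel and Kirk \cite{GK} shows that he wins in all of them. We therefore look at how he wins. In the planar pursuit of \cite[Example 4.1]{LNP} the gaps are summable, and one can ask in which domains this is so for every play. One can also ask whether the lion still wins if his moves miss the smallest possible gap by summable amounts; we call such plays \emph{approximate}. The two questions have the same answer.

\begin{theorem}\label{main}
Let $A$ be a nonempty, bounded, closed and convex subset of a Banach space $X$. The following are equivalent:
\begin{itemize}
\item[(i)] $A$ is super weakly compact;
\item[(ii)] $A$ has the super fixed point property for continuous affine mappings;
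\item[(iii)] for some equivalent norm on $X$, every play in $A$ satisfies $\sum_n t_n<\infty$;
\item[(iv)] for some equivalent norm on $X$, the lion wins every approximate play in $A$.
\end{itemize}
\end{theorem}

The equivalence of (i) and (ii) is due to Grelier and Raja \cite{GR}. To our knowledge, the connection with the game is new.

In Section \ref{paths} we attach to a domain and a step an integer $p\ge0$, its order, which measures how far a long path in the domain can remain almost straight. We compute it for the unit ball of every nonsuperreflexive space and find its largest value in each finite dimension.

Section \ref{rays} contains the main construction. In \cite{LNP}, the man escapes from the lion along a geodesic ray. We show that a bounded, closed and convex set that is not super weakly compact contains a substitute, whatever the norm: an infinite path that is locally geodesic up to summable errors (Theorem \ref{ray}).

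Section \ref{game} deals with the game. Theorem \ref{rate} states that the worst-case gap after $n$ steps decays at least geometrically if $p=0$, and lies between two positive multiples of $n^{-1/p}$ if $p\ge1$. Thus no intermediate rate occurs. This holds for each individual domain and needs no compactness or uniform convexity. It yields a characterization of superreflexivity in the given norm, Corollary \ref{ball}. We then prove Theorem \ref{dichotomy}, from which Theorem \ref{main} follows.

\section{Convexity and almost straight paths}\label{paths}
All normed spaces are real, and $B_X$ denotes the closed unit ball of $X$. By a \emph{convex domain} we mean a nonempty bounded metric space $(A,d)$ in which, for all $x,y\in A$, a linearly reparametrized geodesic $\lambda\mapsto(1-\lambda)x\oplus\lambda y$ from $x$ to $y$ has been chosen so that
\begin{equation}\label{convex}
d(z,(1-\lambda)x\oplus\lambda y)\le(1-\lambda)d(z,x)+\lambda d(z,y)\quad\text{for all } z\in A,\ \lambda\in[0,1].
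\end{equation}
This condition goes back to Takahashi \cite{Tak}. It holds in bounded convex subsets of Busemann spaces and of normed spaces. In the latter we always choose the linear segments, which are the only geodesics when the norm is strictly convex.

A \emph{$D$-path} is a finite or infinite sequence $(x_i)$ in $A$ with $d(x_i,x_{i+1})\le D$ for all $i$. For an integer $k\ge1$, its \emph{$k$-defects} are the nonnegative numbers
\[e_i=kD-d(x_i,x_{i+k}).\]

\begin{definition}
Let $0<D<\diam A$. An integer $k\ge1$ is \emph{admissible} if, for every $\eta>0$, there are arbitrarily long $D$-paths in $A$ whose $k$-defects are all at most $\eta$. The \emph{order} $p(A,D)$ is the largest integer $p$ such that $p+1$ is admissible.
\end{definition}

Alternating between two points at distance $D$ shows that $1$ is admissible, and an admissible $k$ satisfies $kD\le\diam A$. Hence
\[0\le p(A,D)\le\lfloor\diam A/D\rfloor-1.\]
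If $A$ is compact and $k$ is admissible, a diagonal argument gives a $D$-path $(x_i)_{i\in\Z}$ whose $k$-defects vanish. For $k\ge2$ such a path traces a local geodesic. Local geodesics in strongly convex sets are geodesics \cite[Proposition 2.4]{LNP}, so a convex domain that is compact and strongly convex has order $0$.

To find domains of positive order we use two classical results. A \emph{$\theta$-tree of height $H$} is a family of vectors indexed by the binary tree of height $H$ in which every nonterminal vector is the midpoint of its two successors, these being at distance at least $\theta$ from each other.

\begin{theorem}[\cite{Jam,JS,SS}; see also \cite{Bea}]\label{james}
Let $X$ be a Banach space. If $X$ is superreflexive, then for every $\theta>0$ the heights of the $\theta$-trees in $B_X$ are bounded. If $X$ is not superreflexive, then for every $N$ and $\eta>0$ there are $y_1,\dots,y_N\in B_X$ such that
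\[\|y_1+\dots+y_j-y_{j+1}-\dots-y_N\|\ge N-\eta\quad\text{for }1\le j<N.\]
\end{theorem}

The next proposition parallels known results on the girth of spheres, for which we refer to \cite{JS,Sch}.

\begin{proposition}\label{order}
Let $A$ be a bounded convex subset of a Banach space $X$, $b=\diam A$ and $0<D<b$.
\begin{itemize}
\item[(a)] If $X$ is not superreflexive and $A=B_X$, then $p(A,D)=\lfloor2/D\rfloor-1$.
\item[(b)] If $X$ is superreflexive, then $p(A,D)\le\kappa b/D$, where $\kappa<1$ depends only on $X$.
\item[(c)] If $\dim X=\nu<\infty$ and $m=\lfloor b/D\rfloor$, then $p(A,D)\le m-\lceil m/\nu\rceil$. Equality holds for the cube $[0,b]^\nu$ in $\ell_\infty^\nu$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Let $k=\lfloor2/D\rfloor$ and take $y_1,\dots,y_N$ as in Theorem \ref{james}. The points $x_i=\frac D2(y_{i+1}+\dots+y_{i+k})$ form a $D$-path in $B_X$. Dropping $N-2k$ terms from the sum with $j=i+k$ gives $\|x_{i+k}-x_i\|\ge\frac D2(2k-\eta)$. Thus $k$ is admissible.

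(b) Choose $H$ such that $B_X$ contains no $\frac12$-tree of height $H$. Put $p=p(A,D)$, $k=p+1$ and $h=\lfloor3(b-kD)/D\rfloor+1$, and suppose that $2^Hh\le k$. Take a $D$-path $x_{-k},\dots,x_k$ with $k$-defects at most $\eta=D/12$. Bisect $[0,2^Hh]$ repeatedly, $H$ times, and attach to each interval $[j,j+s]$ that occurs the vector $(x_{j+s}-x_j)/(sD)\in B_X$. Each nonterminal vector is the midpoint of its successors. Given two siblings $[j-s,j]$ and $[j,j+s]$, let $f$ be a norming functional for $x_j-x_{j-k}$. Then
\[f(x_j-x_{j-s})\ge sD-\eta,\qquad f(x_{j+s}-x_j)\le b-kD+\eta.\]
Since $s\ge h$, the two vectors are at distance at least $1-(b-kD+2\eta)/(hD)\ge1/2$, against the choice of $H$. Hence
\[pD<2^HhD\le3\cdot2^H(b-pD),\]
and we can take $\kappa=3\cdot2^H/(1+3\cdot2^H)$.

(c) Let $p=p(A,D)$, take a $D$-path $(x_i)_{i\in\Z}$ in the closure of $A$ with vanishing $(p+1)$-defects, and put $w_i=x_i-x_{i-1}$. Call an interval $I$ of integers \emph{straight} if some functional of norm one equals $D$ at every $w_i$, $i\in I$. Every interval with $p+1$ elements is straight, and a straight interval has at most $m$ elements. List the maximal straight intervals as $[a_j,c_j]$, $j\in\Z$, with $(a_j)$ and $(c_j)$ strictly increasing, and let $f_j$ be corresponding functionals.

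The straight interval $[a_{j+1}-1,a_{j+1}+p-1]$ lies in a maximal one of index at most $j$. Therefore
\[a_{j+1}+p-1\le c_j\le a_j+m-1,\]
and in particular $a_{j+1}-a_j\le m-p$.

We claim that $c_j<a_{j+\nu}$. Otherwise, for $j\le l<j+\nu$, the functional $f_l-f_{j+\nu}$ vanishes at $w_i$ for $c_j\le i\le c_l$ and, by maximality, does not vanish at $w_{c_l+1}$. These $\nu$ functionals are then linearly independent and all vanish at $w_{c_j}\ne0$, which is impossible. Consequently,
\[p\le c_j+1-a_{j+1}\le a_{j+\nu}-a_{j+1}\le(\nu-1)(m-p),\]
so $p\le m-m/\nu$.

For the cube, put $g=\lceil m/\nu\rceil$ and let $x_i$ have the coordinates $D\dist(i-lg,2m\Z)$, $0\le l<\nu$. The $l$th coordinate changes by $D$ at each step and reverses direction only when $i\equiv lg\pmod m$. The integers strictly between $i$ and $i+m-g+1$ miss $g$ consecutive residues modulo $m$, one of which is $lg$ for some $0\le l<\nu$. Hence all $(m-g+1)$-defects vanish.
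\end{proof}

\section{Rays and super weakly compact sets}\label{rays}
A bounded, closed and convex subset $A$ of a Banach space $X$ is \emph{super weakly compact} if each of its ultrapowers is relatively weakly compact in the corresponding ultrapower of $X$. This does not depend on the choice of an equivalent norm, and $B_X$ is super weakly compact exactly when $X$ is superreflexive. The set $A$ has the \emph{super fixed point property} for continuous affine mappings if such self-mappings have fixed points on every nonempty, bounded, closed and convex set that is finitely represented in $A$ (see \cite{GR}).

For a finite sequence $Y=(y_1,\dots,y_N)$ in $A$, let
\[P(Y)=\bigcup_{j=1}^{N-1}\conv\{y_1,\dots,y_j\}\times\conv\{y_{j+1},\dots,y_N\}.\]
We call $Y$ \emph{$\theta$-separated} if $\|u-v\|\ge\theta$ for all $(u,v)\in P(Y)$. A \emph{block sequence} of $Y$ is a sequence of convex combinations of successive disjoint groups of terms of $Y$; some terms may be left out. If $Y'$ is a block sequence of $Y$, then $P(Y')\subseteq P(Y)$. In particular, block sequences inherit $\theta$-separation.

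\begin{theorem}\label{known}
For a nonempty, bounded, closed and convex subset $A$ of a Banach space $X$, each of the following is equivalent to super weak compactness:
\begin{itemize}
\item[(a)] for every $\theta>0$, the lengths of the $\theta$-separated sequences in $A$ are bounded;
\item[(b)] $X$ has an equivalent norm whose square is uniformly convex on $A$;
\item[(c)] $A$ has the super fixed point property for continuous affine mappings.
\end{itemize}
\end{theorem}

For (a), which derives from James' criterion for weak compactness, see \cite[Proposition 3.2]{LR}. For (b) see \cite{Raj} and \cite[Proposition 2.1]{LR}, and for (c) see \cite[Theorem 4.5]{GR}.

If (a) fails, we only obtain finite sequences, with no relation between them. To join them into one path we need the following stabilization lemma. The idea of stabilizing a norm by Ramsey's theorem and by convex blocks is not new; see \cite{BS,KPS}. We need a finite version that is uniform in the functions.

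\begin{lemma}\label{ramsey}
For all integers $N\ge2$, $Q\ge1$ and every $\eta>0$ there is $N'$ with the following property. Let $A$ be a convex set and $\mathcal F$ a family of convex functions $A\times A\to[0,2]$ that contains an $\eta/3$-net, for the supremum norm, with at most $Q$ elements. Then every sequence of length $N'$ in $A$ has a block sequence $Y$ of length $N$ such that each $\varphi\in\mathcal F$ has oscillation at most $\eta$ on $P(Y)$.
\end{lemma}
\begin{proof}
It is enough to consider a single function $\varphi$, since this case can be applied successively, with $\eta/3$ in place of $\eta$, to the elements of the net.

Let $\eps=\eta/N$ and $n_0=N+1$. By Ramsey's theorem, choose $n_{j+1}$ so that every coloring with two colors of the $2N$-element subsets of a set of size $n_{j+1}$ has a homogeneous subset of size $Nn_j$. Note that $Nn_j\ge3N$. We prove by induction on $j$ that the conclusion holds for every sequence $(y_i)$ of length $n_j$ satisfying $\varphi(y_i,y_l)\le j\eps$ for all $i<l$. The lemma follows by taking $j\ge2/\eps$. By convexity, this bound extends to all of $P((y_i))$, which settles the case $j=0$.

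Consider a sequence as above for $j+1$. Color a set of $2N$ indices red if $\varphi(\bar u,\bar v)\le j\eps$, where $\bar u$ and $\bar v$ are the means of the first $N$ and of the last $N$ corresponding terms. Color it blue otherwise. If the homogeneous subsequence is red, the means of its consecutive groups of $N$ terms form a block sequence to which the induction hypothesis applies.

If it is blue, denote its first $3N$ terms by $z_1,\dots,z_{3N}$ and take $Y=(z_{N+1},\dots,z_{2N})$. Let $u\in\conv\{z_{N+1},\dots,z_i\}$ and $v\in\conv\{z_{i+1},\dots,z_{2N}\}$. Let $\bar u$ be the mean of $z_{i-N+1},\dots,z_i$ and $\bar v$ the mean of $z_{i+1},\dots,z_{i+N}$. Then
\[(\bar u,\bar v)=\tfrac1N(u,v)+\left(1-\tfrac1N\right)(u',v'),\]
where $u'$ and $v'$ lie in the convex hulls of these two groups. Hence
\[j\eps<\tfrac1N\varphi(u,v)+\left(1-\tfrac1N\right)(j+1)\eps,\]
and so $(j+1)\eps-\eta<\varphi(u,v)\le(j+1)\eps$.
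\end{proof}

We can now state the main result of this section. The path it provides runs along two separated sequences at a time, while slowly shifting its weight from the first to the second.

\begin{theorem}\label{ray}
Let $A$ be a bounded, closed and convex subset of a Banach space, and suppose that $A$ is not super weakly compact. Then there is $r>0$ such that, whenever $kD\le r$, the set $A$ contains a $D$-path $(x_i)_{i\ge0}$ whose $k$-defects satisfy
\[\sum_{i\ge n}e_i=O(1/n).\]
\end{theorem}
\begin{proof}
We may assume that $A$ lies in the unit ball. Fix $\theta>0$ such that $A$ contains arbitrarily long $\theta$-separated sequences. For $\alpha,\beta\in[0,1]$ and pairs $\pi=(u,v)$, $\pi'=(u',v')$ in $A\times A$, define
\[\Phi(\alpha,\beta;\pi;\pi')=\|(1-\beta)v+\beta v'-(1-\alpha)u-\alpha u'\|.\]
This function takes values in $[0,2]$ and is convex in each of the three arguments $(\alpha,\beta)$, $\pi$ and $\pi'$. It is $2$-Lipschitz in $\alpha$ and in $\beta$, and $1$-Lipschitz in each of $u,v,u',v'$.

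We first find $\theta$-separated sequences $Y_s=(y^s_l)_{2^{s-1}\le l\le2^{s+1}}$, $s\ge3$, and convex functions $G_s$ on $[0,1]^2$, $2$-Lipschitz in each variable, such that for all $\alpha,\beta$,
\begin{equation}\label{flat}
|\Phi(\alpha,\beta;\pi;\pi')-G_s(\alpha,\beta)|\le4^{-s}\quad\text{whenever }\pi\in P(Y_s),\ \pi'\in P(Y_{s+1}).
\end{equation}
Put $\eta_s=4^{-s}/2$. For fixed $\pi'$, the family $\{\Phi(\alpha,\beta;\cdot\,;\pi')\}_{\alpha,\beta}$ contains an $\eta_s/3$-net whose size is bounded in terms of $s$ only. Let $N'_s$ be the number that Lemma \ref{ramsey} gives for this bound, for $\eta_s$ and for the required length of $Y_s$.

Choose inductively $\theta$-separated sequences $Z_s$ of length $N'_s$ so that all the functions $\Phi(\alpha,\beta;\pi;\cdot\,)$ with $\pi\in P(Z_s)$ have oscillation at most $\eta_s$ on $P(Z_{s+1})$. This is possible because $P(Z_s)$ is compact, so these functions form a totally bounded family, and Lemma \ref{ramsey} can be applied to a sufficiently long $\theta$-separated sequence.

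Next fix $\pi'_s\in P(Z_{s+1})$. By the choice of $N'_s$, there is a block sequence $Y_s$ of $Z_s$, of the required length, such that all the functions $\Phi(\alpha,\beta;\cdot\,;\pi'_s)$ have oscillation at most $\eta_s$ on $P(Y_s)$. Fix $\pi_s\in P(Y_s)$ and let $G_s(\alpha,\beta)=\Phi(\alpha,\beta;\pi_s;\pi'_s)$. Replacing first $\pi'$ by $\pi'_s$ and then $\pi$ by $\pi_s$, we obtain \eqref{flat}.

Observe that
\begin{equation}\label{below}
G_s\ge\theta/4-4^{-s}.
\end{equation}
Indeed, if $\beta\le1/2$, apply \eqref{flat} to $\pi=(y,y')$ and $\pi=(y,y'')$, where $y,y',y''$ are the first three terms of $Y_s$, keeping $\pi'$ fixed. We get two vectors of norm at most $G_s(\alpha,\beta)+4^{-s}$ whose difference has norm $(1-\beta)\|y'-y''\|\ge\theta/2$. If $\beta\ge1/2$, we vary $\pi'$ instead.

For $2^s\le l\le2^{s+1}$, put
\[z_l=\left(2-\frac l{2^s}\right)y^s_l+\left(\frac l{2^s}-1\right)y^{s+1}_l.\]
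The two formulas that apply when $l$ is a power of $2$ agree. Consider the polygonal line in $A$ with vertices $v_l=(z_l+z_{l+1})/2$. Its edge vectors are $w_l=v_{l+1}-v_l=(z_{l+2}-z_l)/2$. We estimate
\[\delta_l=\|w_l\|+\|w_{l+1}\|-\|w_l+w_{l+1}\|.\]

Fix $s$ and let $g(x)=G_s(2^{-s}x-1,\,2^{-s}(x+2)-1)$ for $x\in[2^s,2^{s+1}-2]$. This function is convex and $4\cdot2^{-s}$-Lipschitz. Suppose that $2^s\le l\le2^{s+1}-3$. Then $v_l=(1-\alpha)u+\alpha u'$, where $\alpha=2^{-s}(l+\frac12)-1$, $u\in[y^s_l,y^s_{l+1}]$ and $u'\in[y^{s+1}_l,y^{s+1}_{l+1}]$, and the same holds with $l+2$ in place of $l$. By \eqref{flat}, the numbers
\begin{equation}\label{three}
2\|w_l\|,\qquad2\|w_{l+1}\|,\qquad\|w_l+w_{l+1}\|=\|v_{l+2}-v_l\|
\end{equation}
are within $4^{-s}$ of $g(l)$, $g(l+1)$ and $g(l+\frac12)$, respectively. Thus
\[\delta_l\le\tfrac12\Big[\big(g(l+1)-g(l+\tfrac12)\big)-\big(g(l+\tfrac12)-g(l)\big)\Big]+2\cdot4^{-s}.\]
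The successive increments of $g$ over intervals of length $1/2$ are nondecreasing and have absolute value at most $2\cdot2^{-s}$. So the brackets add up to at most $4\cdot2^{-s}$, and
\[\sum_{l=2^s}^{2^{s+1}-3}\delta_l\le4\cdot2^{-s}.\]

It remains to consider $l=2^{s+1}-2$ and $l=2^{s+1}-1$. If $|j-2^{s+1}|\le2$, then $\|z_j-y_j^{s+1}\|\le4\cdot2^{-s}$. By \eqref{flat} with $\alpha=\beta=1$, the three numbers in \eqref{three} are within $4^{-s}+8\cdot2^{-s}$ of $G_s(1,1)$, so $\delta_l\le18\cdot2^{-s}$. Summing over $s$, and using \eqref{below} for the lengths, we conclude that
\[\sum_{l\ge n}\delta_l=O(1/n)\qquad\text{and}\qquad\liminf_{l\to\infty}\|w_l\|\ge\theta/8.\]

Let $r=\theta/10$. After discarding finitely many edges, all edges have length in $[r,1]$. Parametrize the remaining line by arc length as $\gamma:[0,\infty)\to A$ and put $x_i=\gamma(iD)$. If $kD\le r$ and the parameter $iD$ belongs to the edge $w_l$, then the arc from $x_i$ to $x_{i+k}$ is contained in the edges $w_l$ and $w_{l+1}$. The triangle inequality gives $e_i\le\delta_l$. Here $l\ge iD-1$, and each $l$ occurs for at most $1+1/D$ values of $i$. The result follows.
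\end{proof}

\section{The Lion-Man game and super weakly compact sets}\label{game}
Let $A$ be a convex domain and $D>0$. A \emph{play} with step $D$ is a pair of sequences $(L_n)_{n\ge0}$, $(M_n)_{n\ge0}$ in $A$ such that $(M_n)$ is a $D$-path and
\[L_{n+1}=q_nL_n\oplus(1-q_n)M_n,\]
where
\[D_n=d(L_n,M_n),\qquad t_n=\max\{D_n-D,0\},\qquad q_n=\frac{t_n}{D+t_n}.\]
This is the rule described in the introduction, and $t_n=d(L_{n+1},M_n)$. Since $D_{n+1}\le t_n+D$, the sequences $(t_n)$ and $(q_n)$ are nonincreasing. We denote by $R_n(A,D)$ the supremum of $t_n$ over all plays in $A$ with step $D$.

An \emph{approximate play} is a pair of $D$-paths $(L_n)_{n\ge0}$, $(M_n)_{n\ge0}$ such that
\[t_n:=d(L_{n+1},M_n)\le\max\{D_n-D,0\}+\eps_n,\]
where $\eps_n\ge0$ and the \emph{total error} $\sum_n\eps_n$ is finite. In both cases the lion wins if $t_n\to0$. Statements about every play refer to all steps $D>0$.

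We begin with a bounded domain in which the gaps need not be summable.

\begin{example}
Let $A$ be the closed convex hull of the unit vectors $y_0,y_1,\dots$ of $\ell_1$. Take $D=1$, $L_0=y_0$ and $M_n=(y_{n+1}+y_{n+2})/2$. Then $t_0=1$, and $L_{n+1}$ is a convex combination of $y_0,\dots,y_{n+2}$ in which $y_{n+2}$ has the coefficient $(1-q_n)/2$. It follows that $D_{n+1}=1+q_n$, that is, $t_{n+1}=t_n/(1+t_n)$. Hence $t_n=1/(n+1)$.
\end{example}

The next two lemmas compare the gaps with the defects of the man's path. The first adapts the argument of Goebel and Kirk \cite{GK} for averaged iterations.

\begin{lemma}\label{pursuit}
In any play, if $k\ge1$ and $t_{j+k}>0$, then
\[t_j-t_{j+k}\ge q_{j+k}^{\,k-1}\big(kD-d(M_j,M_{j+k})\big).\]
\end{lemma}
\begin{proof}
Let $n=j+k$. For $j\le l\le n$ we have $D_l=D+t_l$, and we put
\[\alpha_l=(n-l)D+D_l-d(M_n,L_l),\qquad\beta_l=(n-l)D-d(M_n,M_l).\]
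Then $\alpha_l\ge\beta_l\ge0$ and $\alpha_n=0$. Applying \eqref{convex} to $z=M_n$ and the point $L_{l+1}$, and using $q_lD_l=t_l$, we get
\[q_l\alpha_l+(1-q_l)\beta_l\le\alpha_{l+1}+t_l-t_{l+1}\quad\text{for }j\le l<n.\]
The left-hand side is at least $q_n\alpha_l$, so downward induction gives $\alpha_l\le q_n^{\,l-n}(t_l-t_n)$. It is also at least $\beta_l$, whence
\[\beta_j\le\alpha_{j+1}+t_j-t_{j+1}\le q_n^{\,1-k}(t_j-t_n).\qedhere\]
\end{proof}

\begin{lemma}\label{evasion}
For every integer $p\ge1$ there is $c>0$ with the following property. Suppose that the $(p+1)$-defects of a finite or infinite $D$-path $x_0,x_1,\dots$ in a convex domain satisfy
\[\sum_{i\ge n}e_i\le cD(n+1)^{-1/p}\quad\text{for all }n\ge0.\]
Then there is a play with step $D$ such that $t_n\ge cD(n+1)^{-1/p}$ for every $n$ for which $e_n$ is defined.
\end{lemma}
\begin{proof}
We may assume that $D=1$ and that $e_0$ is defined. Put $k=p+1$ and $C=2^{k^2+2}$, and fix $\tau\in(0,1)$ with $kC\tau^p\le1/4$. Let
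\[L_0=\tau x_{k-2}\oplus(1-\tau)x_{k-1},\qquad M_n=x_{n+k};\]
if the path ends, the man stays at its last point. Then $t_0\le\tau$. Define $\sigma_n=\tau$ for $n\le0$ and $\sigma_{n+1}=q_n(1+\sigma_n)$ for $n\ge0$. One may think of $1+\sigma_n$ as the average delay of the lion along the path. The inequality $t_n\le\sigma_n$ implies
\[t_n\le\sigma_{n+1}\le\sigma_n,\]
and since $t_{n+1}\le t_n$, these inequalities hold for all $n\ge0$.

We claim that, whenever $e_n$ is defined,
\begin{equation}\label{delay}
t_n\ge\sigma_n-e_n-4\sigma_{n-k}^k.
\end{equation}
For $\max\{0,n-k\}\le l\le n$, put
\[h_l=d(x_n,L_l)+1+\sigma_l-(l+k-n).\]
Since $d(x_n,M_l)\le l+k-n$, condition \eqref{convex} gives $h_{l+1}\le q_lh_l$ for $l<n$. Moreover, $q_l\le t_l\le\sigma_{n-k}$. If $n\ge k$, then $h_{n-k}=D_{n-k}+1+\sigma_{n-k}\le4$. If $n=k-1$, then $d(x_n,L_0)\le\tau$, so $h_0\le2\tau$. If $n\le k-2$, then $d(x_n,L_0)\le k-1-n-\tau$, so $h_0\le0$. In each case $h_n\le4\sigma_{n-k}^k$. Now \eqref{delay} follows from
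\[1+t_n\ge D_n\ge d(x_n,M_n)-d(x_n,L_n)=1+\sigma_n-e_n-h_n.\]

Let $u_0=\tau/2$ and $u_{n+1}=u_n-C(2u_n)^k$. This sequence is positive and decreases to $0$, and $u_{n+1}^{-p}-u_n^{-p}\to2^kpC$. We can therefore choose $c=c(p)>0$ such that $c(n+1)^{-1/p}\le u_{n+1}/4$ for all $n$. The tails $E_n=\sum_{i\ge n}e_i$ then satisfy $E_n\le u_n/4$.

We prove by induction that $\sigma_n\ge u_n+E_n$ and that $\sigma_l\ge\sigma_{l-1}/2$ for all $l\le n$. This is clear for $n=0$. Suppose it holds for some $n$ for which $e_n$ is defined. Then $\sigma_{n-k}\le2^k\sigma_n$, so \eqref{delay} yields $t_n\ge F(\sigma_n)-e_n$, where $F(x)=x-Cx^k$. On $[0,\tau]$ the function $F$ is increasing and $F(x)\ge3x/4$. As $e_n\le\sigma_n/4$, we obtain $\sigma_{n+1}\ge t_n\ge\sigma_n/2$. We also obtain
\[\sigma_{n+1}\ge t_n\ge F(u_n+E_n)-e_n\ge u_{n+1}+E_{n+1}.\]
This completes the induction and shows that $t_n\ge u_{n+1}\ge c(n+1)^{-1/p}$.
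\end{proof}

\begin{theorem}\label{rate}
Let $A$ be a convex domain, $0<D<\diam A$ and $p=p(A,D)$. There are $c,C>0$ such that, for all $n\ge1$,
\[R_n(A,D)\le C\exp(-cn)\quad\text{if }p=0,\]
\[cn^{-1/p}\le R_n(A,D)\le Cn^{-1/p}\quad\text{if }p\ge1.\]
If $A$ is compact and $p\ge1$, then a single play satisfies $t_n\ge cn^{-1/p}$ for all $n\ge1$.
\end{theorem}
\begin{proof}
The lower bounds follow from Lemma \ref{evasion}. For a given $n$ we apply it to a path $x_0,\dots,x_{n+p+1}$ with sufficiently small $(p+1)$-defects. In the compact case we apply it to an infinite path whose $(p+1)$-defects vanish.

Let $b=\diam A$. Since $p+2$ is not admissible, there are $N$ and $\eta>0$ such that every $D$-path $x_0,\dots,x_N$ has a $(p+2)$-defect larger than $\eta b$. Consider any play and put $a_l=t_{lN}/b\in[0,1]$. If $a_{l+1}>0$, then $q_n=t_n/D_n\ge a_{l+1}$ for $n\le(l+1)N$. Applying Lemma \ref{pursuit} to a large defect of $M_{lN},\dots,M_{(l+1)N}$, we get
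\[a_l-a_{l+1}\ge\eta\,a_{l+1}^{p+1},\]
which is also true if $a_{l+1}=0$.

For $p=0$ this gives $a_l\le(1+\eta)^{-l}$. For $p\ge1$ and $0<\eps\le1$, it shows that at most $(1+1/\eta)\eps^{-p}$ terms $a_l$ lie in $(\eps,2\eps]$. Summing over $\eps,2\eps,4\eps,\dots$, we see that at most $2(1+1/\eta)\eps^{-p}$ terms exceed $\eps$. Since $(t_n)$ is nonincreasing and $N,\eta$ do not depend on the play, the upper bounds follow.
\end{proof}

Together with Proposition \ref{order}, this gives the following consequence.

\begin{corollary}\label{ball}
A Banach space $X$ fails to be superreflexive if and only if, for every $D\in(0,1]$, the sequence $R_n(B_X,D)$ is comparable to $n^{-1/(\lfloor2/D\rfloor-1)}$.
\end{corollary}

So the unit ball of every nonsuperreflexive space has the slowest rate that a convex domain of diameter $2$ can have. This includes reflexive, strictly convex spaces, whose balls are weakly compact and strongly convex. By Proposition \ref{order}(c), the slowest rate in dimension $\nu$ corresponds to $p=m-\lceil m/\nu\rceil$, where $m=\lfloor\diam A/D\rfloor$, and every $p$ already occurs for a square in $\ell_\infty^2$.

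In a noncompact domain, the lower bound for $R_n$ may use a different play for each $n$. Theorem \ref{ray} allows the man to delay the lion in one infinite play.

\begin{theorem}\label{dichotomy}
Let $A$ be a nonempty, bounded, closed and convex subset of a Banach space $X$.
\begin{itemize}
\item[(a)] If $A$ is super weakly compact, then $X$ has an equivalent norm for which $R_n(A,D)$ decays at least geometrically for every $D>0$, and the lion wins every approximate play in $A$.
\item[(b)] If $A$ is not super weakly compact, then for every equivalent norm there is $r>0$ with the following two properties. For each integer $p\ge2$ and each $D\le r/(p+1)$, there is a play with step $D$ such that $\inf_{n\ge1}n^{1/p}t_n>0$. For each $D\le r/2$, there are approximate plays with step $D$ and arbitrarily small total error such that $t_n\to D$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) The set $K=A-A$ is convex, symmetric and weakly compact. Each of its ultrapowers is the difference set of an ultrapower of $A$, so $K$ is super weakly compact. By Theorem \ref{known}, we can take an equivalent norm whose square is uniformly convex on $K$. Suppose that $u_n,v_n\in K$ have norms bounded away from $0$. Then
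\begin{equation}\label{direction}
\|u_n\|+\|v_n\|-\|u_n+v_n\|\to0\quad\Longrightarrow\quad\frac{u_n}{\|u_n\|}-\frac{v_n}{\|v_n\|}\to0.
\end{equation}
To see this, shorten the longer vector so that both have the same norm. The vectors remain in $K$ and the quantity on the left does not increase, so uniform convexity applies.

Let $D<\diam A$, since otherwise $R_n(A,D)=0$ and $t_n\le\eps_n$ in every approximate play. Fix $N$ with $ND>\diam A$. If $2$ were admissible, there would be $D$-paths $x_0,\dots,x_N$ with $2$-defects tending to $0$. The norms of their steps would tend to $D$ and, by \eqref{direction}, the differences of consecutive steps would tend to $0$. Then $\|x_N-x_0\|\to ND$, which is impossible. Since a $2$-defect does not exceed the $k$-defect with the same index for $k\ge2$, no larger integer is admissible either. Thus $p(A,D)=0$, and Theorem \ref{rate} gives the first assertion.

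Consider now an approximate play. From $D_{n+1}\le t_n+D$ we get $t_{n+1}\le t_n+\eps_{n+1}$, so $(t_n)$ converges to some $t\ge0$. Suppose that $t>0$. For large $n$ we have $D+t_n-\eps_n\le D_n\le D+t_{n-1}$, so $D_n\to D+t$. Put
\[u_n=L_{n+1}-L_n,\qquad v_n=M_n-L_{n+1},\qquad w_n=M_{n+1}-M_n.\]
Then $\|v_n\|\to t$ and
\[v_n+w_n=M_{n+1}-L_{n+1}=u_{n+1}+v_{n+1}.\]
The norm of this vector tends to $D+t$, which forces $\|w_n\|\to D$ and $\|u_n\|\to D$. By \eqref{direction}, both $w_n-(D/t)v_n$ and $u_n-(D/t)v_n$ tend to $0$. The last identity now gives $v_{n+1}-v_n\to0$, and hence $w_{n+1}-w_n\to0$. Therefore $\|M_{n+N}-M_n\|\to ND$, a contradiction.

(b) Fix an equivalent norm and take $r$ from Theorem \ref{ray}. If $p\ge2$ and $(p+1)D\le r$, we obtain an infinite $D$-path whose $(p+1)$-defects have tails $O(1/n)=o(n^{-1/p})$. After removing sufficiently many initial points, it satisfies the hypothesis of Lemma \ref{evasion}, which provides the required play.

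If $2D\le r$, take a $D$-path $(x_n)$ with summable $2$-defects $e_n$ and let $L_n=x_n$, $M_n=x_{n+2}$. Then $D_n=2D-e_n$, so
\[D-e_n\le t_n\le D=D_n-D+e_n.\]
This is an approximate play with $t_n\to D$. Its total error $\sum_ne_n$ becomes arbitrarily small when initial points are removed.
\end{proof}

Theorem \ref{main} follows. The equivalence of (i) and (ii) is part of Theorem \ref{known}. Theorem \ref{dichotomy}(a) shows that (i) implies (iii) and (iv), and Theorem \ref{dichotomy}(b), with $p=2$, shows that both fail when (i) does.

We close with two comments on the scope of these results. The proof of Theorem \ref{rate} relies on \eqref{convex}, so it does not cover the strongly convex sets of \cite{LNP} whose metric is not convex. Also, Theorem \ref{dichotomy}(b) gives single plays that are slower than any prescribed power of $n$ once $D$ is small, but we do not claim that in every noncompact domain one play attains the exact exponent $1/p(A,D)$.

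\begin{thebibliography}{99}
\bibitem{ABG} S. Alexander, R. Bishop, R. Ghrist, Total curvature and simple pursuit on domains of curvature bounded above, Geom. Dedicata 149 (2010), 275--290.
\bibitem{Bea} B. Beauzamy, Introduction to Banach Spaces and their Geometry, 2nd ed., North-Holland, Amsterdam, 1985.
\bibitem{BS} A. Brunel, L. Sucheston, On $J$-convexity and some ergodic super-properties of Banach spaces, Trans. Amer. Math. Soc. 204 (1975), 79--90.
\bibitem{GK} K. Goebel, W.A. Kirk, Iteration processes for nonexpansive mappings, Contemp. Math. 21 (1983), 115--123.
\bibitem{GR} G. Grelier, M. Raja, Ergodicity and super weak compactness, arXiv:2302.05656.
\bibitem{Ish} S. Ishikawa, Fixed points and iteration of a nonexpansive mapping in a Banach space, Proc. Amer. Math. Soc. 59 (1976), 65--71.
\bibitem{Jam} R.C. James, Some self-dual properties of normed linear spaces, Ann. of Math. Studies 69 (1972), 159--175.
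\bibitem{JS} R.C. James, J.J. Sch\"affer, Super-reflexivity and the girth of spheres, Israel J. Math. 11 (1972), 398--404.
\bibitem{KLN} U. Kohlenbach, G. L\'opez-Acedo, A. Nicolae, A uniform betweenness property in metric spaces and its role in the quantitative analysis of the ``Lion-Man'' game, Pacific J. Math. 310 (2021), 181--212.
\bibitem{KPS} A. Kryczka, S. Prus, M. Szczepanik, Measure of weak noncompactness and real interpolation of operators, Bull. Austral. Math. Soc. 62 (2000), 389--401.
\bibitem{LR} G. Lancien, M. Raja, Nonlinear aspects of super weakly compact sets, arXiv:2003.01030.
\bibitem{LNP} G. L\'opez-Acedo, A. Nicolae, B. Pi\k{a}tek, ``Lion-Man'' and the fixed point property, arXiv:1712.04005.
\bibitem{LNP2} G. L\'opez-Acedo, A. Nicolae, B. Pi\k{a}tek, Geodesic rays, the ``Lion-Man'' game, and the fixed point property, arXiv:1905.08334.
\bibitem{Raj} M. Raja, Super WCG Banach spaces, J. Math. Anal. Appl. 439 (2016), 183--196.
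\bibitem{Sch} J.J. Sch\"affer, Geometry of Spheres in Normed Spaces, Marcel Dekker, New York, 1976.
\bibitem{SS} J.J. Sch\"affer, K. Sundaresan, Reflexivity and the girth of spheres, Math. Ann. 184 (1970), 163--168.
\bibitem{Tak} W. Takahashi, A convexity in metric space and nonexpansive mappings, I, K\=odai Math. Sem. Rep. 22 (1970), 142--149.
\bibitem{Yuf} O. Yufereva, Lion and man game in compact spaces, arXiv:1609.01897.
\end{thebibliography}

\end{document}
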